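# Optimal Point Location with Hybrid Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Point location asks for the labels that an unknown halfspace assigns to $m$ given vectors in $\mathbb R^d$, using as few linear sign queries as possible. Counting gives a lower bound of $\Omega(d\log(m/d))$. Earlier upper bounds exceed $d\log m$ by logarithmic factors if errors are allowed, and by a factor $d^{o(1)}$ if they are not. We propose HyLoc, which never errs and uses $O(d\log m)$ queries in expectation for arbitrary real vectors. This is optimal whenever $m\ge d^{1+c}$ for a fixed $c>0$. The analysis tracks absolute labels and relative comparisons in one log-determinant potential, loosely resembling one for bandits with hybrid feedback. For integer vectors we also obtain deterministic bounds. They show that the linear decision tree complexity is $\Theta(n\log n)$ for 3SUM and $\Theta(n^2)$ for subset sum.

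## 1 Introduction

In point location, a learner knows a pool $H$ of $m$ vectors in $\mathbb R^d$ and must find the sign of $h^\top\theta^\star$ for every $h\in H$. The parameter $\theta^\star$ is hidden, but the learner may ask for the sign of $q^\top\theta^\star$ for any $q$. In learning theory, this is pool labeling with membership queries. In geometry, it is the task of locating a point in a hyperplane arrangement. Its query complexity has been studied since the work of Meyer auf der Heide [2].

There are at most $m^{O(d)}$ possible answers, so the natural target is $O(d\log m)$ queries. The best general bounds we know of are due to Hopkins, Kane, Lovett and Mahajan [8]. They obtain $\tilde O(d\log m)$ with bounded error and $d^{1+o(1)}\log m$ with zero error. One difficulty is that deducing a label with certainty requires precise information about $\theta^\star$. Acquiring that precision again whenever the pool shrinks is too expensive.

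For example, 3SUM asks whether three of $n$ real numbers sum to zero. Kane, Lovett and Moran [6] sort a sample of triple sums and then deduce the signs of half the remaining triples. Each of their $O(\log n)$ rounds costs $O(n\log n)$ queries. They conjectured that $O(n\log n)$ queries suffice in total.

**Table 1.** Query complexity. The first two rows concern randomized trees and the others deterministic trees.

| Problem | Earlier bound | This paper | Lower bound |
|---|---|---|---|
| Real pools, zero error | $d^{1+o(1)}\log m$ [8] | $O(d\log m)$ | $\Omega(d\log(m/d))$ |
| Real pools, bounded error | $\tilde O(d\log m)$ [8] | $O(d\log m)$ | $\Omega(d\log(m/d))$ |
| 3SUM; sorting $A+B$ | $O(n\log^2n)$ [6] | $O(n\log n)$ | $\Omega(n\log n)$ [11] |
| Subset sum | $O(n^2\log n)$ [6] | $O(n^2)$ | $\Omega(n^2)$ [10] |

Our starting point is the hybrid feedback in the conversational bandits of Zou, Zeng and Zuo [1]. Their learner receives absolute feedback on items and relative feedback on weighted averages of items. They telescope one log-determinant and subtract the growth caused by comparisons instead of discarding it [1, Theorem 5.3].

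Our accounting for exact queries is loosely analogous. Labeled items enlarge an information matrix, while comparisons enlarge the volume of a working basis. Subtracting the second growth from the first shows that the basis rarely changes. It also keeps the basis good enough that a single family of $m^{O(d)}$ cells predicts every measurement we need.

Our contributions are the following.

- We give an **optimal zero-error algorithm for point location**, with no assumption on margins or bit lengths (Theorem 5.1).
- We prove a **joint potential bound** and a **cell partition lemma** that let the cost of precision be shared across the whole run (Lemmas 5.2 and 4.1).
- We give **optimal deterministic trees** for 3SUM, sorting sumsets and subset sum (Corollary 6.2).

## 2 Related Work

**Point Location.** Meiser [3] obtained $\mathrm{poly}(d)\log m$ queries by random sampling, and Ezra and Sharir [4] obtained $\tilde O(d^2\log m)$. Weighted comparisons and isotropic rescaling entered in [7] and led to the bounds of [8].

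**Comparison Queries.** Kane, Lovett, Moran and Zhang [5] showed how to deduce labels from consecutive differences of a sorted sample. In [6] this improved the first subquadratic trees for 3SUM [13]. Section 6 builds on that inference rule and on sample compression [18]. Fredman [9] showed that a search guided by the number of surviving possibilities costs a constant plus the information it reveals. We use his principle throughout, with one count for all rounds.

**Hybrid Feedback and Potential Bounds.** Absolute and relative observations of a shared parameter are studied in [1, 19], and the standard elliptical potential lemma appears in [14]. We use a log-determinant potential, as does [1], and prove the inequalities we need directly. Our basis exchanges resemble those for barycentric spanners [15], and the bound on leverage under random sampling is standard [16]. The proof of Lemma 4.1 uses the local description of tropical linear spaces [17] and the familiar count of linear pieces by their integer gradients.

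## 3 Problem Formulation

### 3.1 Linear Decision Trees

Let $H\subset\mathbb R^d\setminus\{0\}$ contain $m\ge\max\{d,2\}$ items. Smaller pools can be labeled directly. Write $h(\theta)=h^\top\theta$. A query $q$ returns $\operatorname{sign}q(\theta^\star)\in\{-,0,+\}$, and the learner must output $\operatorname{sign}h(\theta^\star)$ for every item. Only queries are counted. Affine problems are covered by appending a coordinate equal to one.

We use two standard facts. First, $n$ affine functions on $\mathbb R^d$ have at most $(2n+1)^d$ sign patterns. Second, at the cost of a factor of two, we may assume that $\theta^\star$ belongs to
$$\Theta=\{\theta:h(\theta)\ne0\text{ for all }h\in H\}.$$
Indeed, our strategies are finite mixtures of finite trees. Choose $u$ at which no item and no nonzero query vanishes. For small $s>0$, each answer at $\theta^\star\pm su\in\Theta$ can be computed from the answer at $\theta^\star$. Run the strategy at both points. The two labels of $h$ differ exactly when $h(\theta^\star)=0$.

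### 3.2 Point Location with Hybrid Queries

In Sections 4 and 5 we assume that $H$ spans $\mathbb R^d$, by passing to its span. Set $\varepsilon=1/(100m)$. The notation $a=e^{\pm\eta}b$ means $e^{-\eta}b\le a\le e^\eta b$.

Given a basis $B=\{b_1,\dots,b_d\}\subset H$ and an item $h=\sum_kc_kb_k$, define
$$\operatorname{vol}_\theta(B)=\frac{|\det B|}{\prod_k|b_k(\theta)|},\qquad Z_h=\sum_k|c_kb_k(\theta)|,\qquad p_{h,k}=\frac{|c_kb_k(\theta)|}{Z_h},\qquad \rho_h=\frac{Z_h}{|h(\theta)|}.$$
We call $p_{h,k}$ the *share* of $b_k$ in $h$. The number $\rho_h\ge1$ measures cancellation in the expansion of $h$. Exchanging $b_k$ for $h$ gives
$$\operatorname{vol}_\theta(B-b_k+h)=p_{h,k}\,\rho_h\operatorname{vol}_\theta(B).\tag{1}$$

An *absolute* query asks for the label of an item. A *relative* query compares two nonnegative combinations of the magnitudes $|h(\theta^\star)|$ of labeled items. Both are linear queries. In particular, once $B$ is labeled, one relative query compares any sum of the shares of $h$ with a threshold.

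## 4 Hybrid Point Location Algorithm

### 4.1 Confidence Cells

A set may contain exponentially many bases. The next lemma controls all bases of large volume with few cells.

**Lemma 4.1.** *Let $\mathcal S$ be a family of at most $m^2$ spanning subsets of $H$. There is a partition of $\Theta$ into $m^{O(d)}$ cells, each with a reference basis $B_S\subset S$ for every $S\in\mathcal S$, such that the following holds. Suppose that $\theta,\theta'$ lie in one cell and that a basis $B\subset S$ satisfies*
$$\operatorname{vol}_\theta(B)\ge e^{-1/\varepsilon^2}\max_{B'\subset S}\operatorname{vol}_\theta(B').\tag{2}$$
*Then*
$$\frac{\operatorname{vol}_{\theta'}(B)}{\operatorname{vol}_{\theta'}(B_S)}=e^{\pm\varepsilon^9}\frac{\operatorname{vol}_\theta(B)}{\operatorname{vol}_\theta(B_S)}.$$

Appendix A.1 contains the proof.

Fix an initial basis $B_0$. Let $\pi=(h_1,h_2,\dots)$ be a uniformly random ordering of $H\setminus B_0$, and put $S_t=B_0\cup\{h_1,\dots,h_t\}$. For each possible $\pi$, apply Lemma 4.1 to the family of all sets $S_t\cup\{h\}$.

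The learner reveals $\pi$ gradually and never looks ahead. Let $K\subset\Theta$ be the set of parameters consistent with the answers so far. A *candidate* consists of an ordering that extends the revealed prefix and one of its cells $C$ that meets $K$. Its weight is the conditional probability of that ordering. The total weight $N$ always satisfies
$$1\le N\le m^{O(d)},\tag{3}$$
because each ordering has a cell containing $\theta^\star$. A *cut* is a group of consecutive queries that multiplies $N$ by at most $3/4$.

### 4.2 Algorithm Design

HyLoc maintains a set $L$ of *live* items and a labeled basis $B$. We orient the basis items so that they are positive on $K$. All choices not declared random follow fixed rules.

**Blocks.** The learner keeps a forest on the items that have ever belonged to $B$. Each edge records the ratio of two item values up to a factor $e^{\pm5\varepsilon^4}$, valid on $K$. The current basis items in one tree form a *block*. Paths have fewer than $m$ edges, so the learner knows numbers $v_k>0$ with
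$$b_k(\theta)/b_l(\theta)=e^{\pm\varepsilon^3}v_k/v_l\quad\text{for }\theta\in K\text{ and }k,l\text{ in one block}.\tag{4}$$
We index $B$ so that blocks are intervals.

**Checks.** Choose a representative $\theta_C\in C\cap K$ for each candidate. Let $F_{h,k}=\sum_{l\le k}p_{h,l}$, and let $\bar F_{h,k}$ be its lower weighted median over the representatives. The predicted shares $\bar p_{h,k}=\bar F_{h,k}-\bar F_{h,k-1}$ are nonnegative and sum to one.

To *check* $F_{h,k}$, ask whether $|F_{h,k}(\theta^\star)-\bar F_{h,k}|\le\varepsilon^8$, using two queries. If the checks at $k-1$ and $k$ pass, then $|p_{h,k}-\bar p_{h,k}|\le2\varepsilon^8$ on $K$.

**Audits.** An item $h$ is *mixed* if two indices in different blocks have predicted shares at least $\varepsilon^4$. Otherwise all such indices lie in one *home block* $\beta$, and we define
$$o_h=\sum_{k\notin\beta}p_{h,k},\qquad \kappa_h=\sum_{k\in\beta}|c_k|v_k>0,\qquad a_h=\frac1{\kappa_h}\sum_{k\in\beta}c_kv_k.$$
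Call $h$ *safe* if $|a_h|\ge\varepsilon^2/2$. Call it *disputed* if the candidates with $o_h(\theta_C)>0.1\varepsilon^3$ weigh more than $N/4$. To *audit* $h$, check the two partial sums that delimit $\beta$. If both checks pass, then
$$o_h\le d\varepsilon^4+2\varepsilon^8\le0.02\varepsilon^3\quad\text{on }K.\tag{5}$$

**Batch tests.** Let $R=\{g_1,\dots,g_r\}$ consist of items with the same home block $\beta$. Fix $l\in\beta$ and normalize $v_l=1$. For $h\in R$, Eq. (4) gives
$$w_h:=\frac{\sum_{k\notin\beta}|c_k|b_k(\theta)}{\kappa_hb_l(\theta)}=e^{\pm\varepsilon^3}\frac{o_h}{1-o_h}.\tag{6}$$
These functions have the common denominator $b_l(\theta)$. Hence one query tests membership in
$$A_j=\Big\{\theta\in K:\sum_{i\le j}w_{g_i}(\theta)\le j\varepsilon^3\Big\}.$$
Take the first $j$ for which the candidates meeting $A_j$ weigh less than $N/2$, or $j=r$ if there is none. The *batch test* queries $A_j$. It *succeeds* if $j=r$ and the answer is yes.

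**Algorithm 1 (HyLoc).** Query the labels of $B_0$. Set $B=B_0$, with singleton blocks, and $L=H\setminus B_0$. While $L\ne\emptyset$, choose representatives, compute medians, and execute the first applicable step.

1. **Merge.** If a live item is mixed at indices $k,l$, check its partial sums at $k-1,k,l-1,l$. If all pass, join $b_k$ and $b_l$ in the forest.
2. **Audit.** If a live item is disputed, audit it.
3. **Infer.** If at least half the live items are safe, let $R$ be the largest set of safe live items with a common home block. Run its batch test. On success, label each $h\in R$ by $\operatorname{sign}a_h$ and remove $R$ from $L$.
4. **Advance.** Otherwise do the following.
   - Audit a uniformly random live item, chosen independently of $\pi$.
   - Reveal $\pi$ up to its first live item $h$. Query the label of $h$, and then whether $\rho_h\ge\varepsilon^{-2}$.
   - If so, choose new representatives, take $k$ with $\bar p_{h,k}\ge1/d$, and check $F_{h,k-1}$ and $F_{h,k}$. Repeat this until both pass. Then exchange $b_k$ for $h$, which forms a new block.
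   - Remove $h$ from $L$.

In Step 1, both shares are certified to relative error $2\varepsilon^4$, so the new edge has the required accuracy. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.2.** *Suppose that $\theta\in K$ and $o_h(\theta)\le0.02\varepsilon^2$. If $h$ is safe, then $h(\theta)$ has the sign of $a_h$ and $\rho_h(\theta)\le4\varepsilon^{-2}$. Otherwise $\rho_h(\theta)>\varepsilon^{-2}$. After a successful batch test, the hypothesis holds on $K$ for every $h\in R$.*

**Lemma 4.3.** *A failed check leaves at most half the weight that was present when the medians were computed. Step 2 always produces a cut. Step 3 either succeeds or produces a cut.*

## 5 Query Analysis

**Theorem 5.1.** *For every pool $H\subset\mathbb R^d$ and every $\theta^\star\in\Theta$, HyLoc outputs all labels correctly and uses $O(d\log m)$ queries in expectation. By Section 3.1, the same bound is attainable for all $\theta^\star\in\mathbb R^d$.*

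*Proof Sketch.* With probability at least $1/4$, an iteration produces a cut, a successful batch, a merge or an exchange. Eq. (3) limits the cuts. A successful batch removes at least a $1/(2d)$ fraction of $L$. Each merge uses up a block, and only exchanges create new blocks. It remains to bound the exchanges.

A direct volume argument fails because the ratio of two basis volumes can be arbitrarily large. We therefore use a joint potential. Call an item *processed* if it has been revealed and is no longer live. The processed items always form a prefix $h_1,\dots,h_t$, and $B\subset S_t$. For $\theta\in K$, put
$$\tilde h=\frac h{|h(\theta)|},\qquad G_t=\sum_{h\in S_t}\tilde h\tilde h^\top,\qquad \tau_t=\|\tilde h_t\|^2_{G_{t-1}^{-1}}.$$

**Lemma 5.2.** *Let $X_t$ be the number of exchanges made when $t$ items have been processed. For every $\theta\in K$,*
$$0\le\log\det G_t-2\log\operatorname{vol}_\theta(B)\le\Big(5\sum_{s\le t}\min\{1,\tau_s\}-2X_t\Big)\log\frac1\varepsilon.$$

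Under a random ordering, the sum has expectation $O(d\log m)$, and hence so does $X_t$. The full argument is in Appendix B. ∎

**Query order.** For $d\ge2$, a pool in general position has $2\sum_{i<d}\binom{m-1}{i}\ge(m/d)^{d-1}$ labelings [12]. Choose one uniformly. Each answer carries at most $\log_23$ bits, so $\Omega(d\log(m/d))$ queries are necessary on average. Fano's inequality gives the same order for small constant error. Thus the worst-case randomized complexity is $\Theta(d\log m)$ whenever $m\ge d^{1+c}$.

**Query comparisons.** Theorem 5.1 removes the factor $d^{o(1)}$ from the zero-error bound of [8]. Stopping HyLoc after a constant multiple of its expected cost bound gives a bounded-error tree of depth $O(d\log m)$, which improves their other bound as well.

## 6 Extension to Integer Pools

For integer items, we can remove the randomness and use queries involving only two items. A *$Q$-comparison* asks for the sign of $(ah-bh')(\theta^\star)$, where $h,h'\in H$ and $0\le a,b\le Q$ are integers. For $Q=1$, these are the label and comparison queries of [6].

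**Theorem 6.1.** *Let $H\subset\mathbb Z^d$ with $\|h\|_2\le W$ for every item. Point location has deterministic trees with*

1. *depth $O(d\log(2W)\log m)$, using $1$-comparisons;*
2. *depth $O(d\log(mW))$, using $Q$-comparisons with $Q=O(d^2W)$.*

The proof, in Appendix C, combines a potential bound for the differences of sorted items with a single count of sign patterns.

**Corollary 6.2.** *For real inputs, the deterministic linear decision tree complexity is $\Theta(n\log n)$ for 3SUM, $\Theta(n\log n)$ for sorting $A+B$ with $|A|=|B|=n$, and $\Theta(n^2)$ for subset sum. The first two bounds are attained with at most six and eight inputs per query, respectively.*

*Proof.* Apply part 1 to the forms $x_i+x_j+x_k$ and to the forms $a_i+b_j-a_k-b_l$. In both cases $W\le2$ and $m\le n^4$. Apply part 2 to the $2^n$ forms $\sum_{i\in I}x_i-x_0$, where $x_0$ is the target. The lower bounds are classical [10, 11]. ∎

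Kane, Lovett and Moran [6] conjectured that $O(d\log m)$ ordinary comparisons suffice for every $H\subset\{-1,0,1\}^d$. Part 1 proves this for items of bounded support. Part 2 attains the same depth for all such pools, with polynomially bounded multipliers. We do not prove the conjecture for dense items and $Q=1$.

## 7 Concluding Remarks

Accounting jointly for absolute and relative queries brings point location to the counting bound for $m\ge d^{1+c}$. The results concern query complexity only. Our trees maintain exponentially many candidates, and we claim no improvement in running time.

Besides the dense case of the comparison conjecture, two questions are left open. One is whether depth $O(d\log m)$ can be attained deterministically for arbitrary real pools. The other is whether $O(d\log(2m/d))$ queries suffice when $m=d^{1+o(1)}$.

## A Auxiliary Results

The logical order is Lemma 4.1, Lemma 4.2, Lemma 5.2, Lemma 4.3. Each uses only those before it.

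### A.1 Confidence Cells

*Proof of Lemma 4.1.* Put $M=\varepsilon^{-2}$ and $\eta=\varepsilon^9$. We subdivide $\Theta$ three times, each time by a factor $m^{O(d)}$. Ties are broken by fixed orders.

**Dominant terms.** Let $B^\circ$ maximize $\operatorname{vol}_\theta$ among the bases in $H$. Expand $h=\sum_{b\in B^\circ}c_b(h)b$, and let $b_h$ maximize $|c_b(h)b(\theta)|$. Eq. (1) and the triangle inequality give
$$|c_{b_h}(h)\,b_h(\theta)|\le|h(\theta)|\le d\,|c_{b_h}(h)\,b_h(\theta)|.\tag{7}$$
Let $u=(\log|b(\theta)|)_{b\in B^\circ}$. Given $B^\circ$, the map $h\mapsto b_h$ is determined by the signs of at most $md^2$ affine functions of $u$. Subdivide according to $B^\circ$ and this map. There are at most $m^d(2md^2+1)^d$ parts.

**Reference bases.** Fix one part. For each basis $B$, define the affine function
$$\psi_B(u)=\log|\det B|-\sum_{h\in B}\big(\log|c_{b_h}(h)|+u_{b_h}\big).$$
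Eq. (7) shows that $0\le\psi_B(u)-\log\operatorname{vol}_\theta(B)\le d\log d$.

For a tuple of bases $(B_S\subset S)_{S\in\mathcal S}$, the gradient of $\sum_S\psi_{B_S}$ lies in $\{-dm^2,\dots,0\}^d$. For each gradient that occurs, retain one tuple with the largest constant term. At every $u$, some retained tuple maximizes the sum over all tuples. Each of its components then maximizes $\psi_B(u)$ within its own set $S$.

Subdivide according to this tuple. This gives at most $(dm^2+1)^d$ parts, on each of which
$$\operatorname{vol}_\theta(B')\le d^d\operatorname{vol}_\theta(B_S)\quad\text{for all bases }B'\subset S.\tag{8}$$

**Ratios.** For $S\in\mathcal S$ and $h\in S$, expand $h=\sum_{b\in B_S}c_{hb}b$ and put $Y_{hb}(\theta)=c_{hb}b(\theta)/h(\theta)$. Compare $|Y_{hb}|$ with $e^{j\eta/d}$ for every integer $j$ satisfying $|j|\eta/d\le M+d^2\log d+1$. Each comparison is determined by the signs of the two linear forms $c_{hb}b\pm e^{j\eta/d}h$. There are $m^{O(1)}$ such forms. Subdividing by their signs gives the final cells.

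**Verification.** Let $B$ satisfy (2). Then
$$r(\theta):=\frac{\operatorname{vol}_\theta(B)}{\operatorname{vol}_\theta(B_S)}=\big|\det(Y_{hb}(\theta))_{h\in B,\,b\in B_S}\big|\ge e^{-M}.$$
Some term in the determinant expansion therefore has magnitude at least $e^{-M}/d!$. By (1) and (8), every entry has magnitude at most $d^d$. So each of the $d$ entries in this term has magnitude in $[e^{-M}d^{-d^2},d^d]$.

Each of these magnitudes changes by a factor $e^{\pm\eta/d}$ between $\theta$ and $\theta'$. Both their product and $r(\theta)$ are positive constant multiples of $\prod_{b\in B_S}|b(\theta)|/\prod_{h\in B}|h(\theta)|$. Hence $r(\theta')=e^{\pm\eta}r(\theta)$. ∎

### A.2 Correctness of Inference

*Proof of Lemma 4.2.* By (4), the probability vectors $(p_{h,k}/(1-o_h))_{k\in\beta}$ and $(|c_k|v_k/\kappa_h)_{k\in\beta}$ agree entrywise up to $e^{\pm\varepsilon^3}$. Since $h(\theta)/Z_h=\sum_k\operatorname{sign}(c_k)p_{h,k}$, we get
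$$\left|\frac{h(\theta)}{Z_h}-a_h\right|\le2o_h+2\varepsilon^3\le\frac{\varepsilon^2}4.$$
If $h$ is safe, this gives the sign and $1/\rho_h\ge\varepsilon^2/4$. Otherwise it gives $1/\rho_h<3\varepsilon^2/4$. After a successful batch test, (6) yields $o_h\le e^{\varepsilon^3}m\varepsilon^3\le0.02\varepsilon^2$ for all $h\in R$. ∎

### A.3 Guarantees for the Query Rules

*Proof of Lemma 4.3.* We first show that, for every live $h$, every candidate $C$ and every index set $J$,
$$\Big|\sum_{k\in J}p_{h,k}(\theta)-\sum_{k\in J}p_{h,k}(\theta')\Big|\le\varepsilon^8\qquad(\theta,\theta'\in C\cap K).\tag{9}$$

Suppose $t$ items have been processed, and let $S=S_t\cup\{h\}$. By Cauchy–Binet, Eq. (10) below and Lemma 5.2, every basis $B'\subset S$ satisfies
$$\operatorname{vol}_\theta(B')^2\le\det(G_t+\tilde h\tilde h^\top)\le2\rho_h^2\,\varepsilon^{-5m}\operatorname{vol}_\theta(B)^2.$$
If $p_{h,k}(\theta)\ge\varepsilon^9$, then (1) shows that $B-b_k+h$ satisfies (2), because $\sqrt2\,\varepsilon^{-2.5m-9}\le e^{1/\varepsilon^2}$. The same holds at $\theta'$.

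Let $J_0$ contain the indices whose share is at least $\varepsilon^9$ at either point. By (1) and Lemma 4.1, the two share vectors, conditioned on $J_0$, agree up to $e^{\pm2\varepsilon^9}$. Each puts mass at most $d\varepsilon^9$ outside $J_0$. The difference in (9) is thus at most $2d\varepsilon^9+3\varepsilon^9\le\varepsilon^8$.

**Checks.** Suppose the answer is $F_{h,k}>\bar F_{h,k}+\varepsilon^8$. By (9), it eliminates every candidate with $F_{h,k}(\theta_C)\le\bar F_{h,k}$. These carry at least half the weight. The other failure is symmetric.

**Step 2.** A failed audit is a cut. If the audit passes, (5) and (9) eliminate every candidate with $o_h(\theta_C)>0.1\varepsilon^3$. These weigh more than $N/4$.

**Step 3.** Let $j$ be the queried index. Suppose that a candidate meets $A_{j-1}$ and has $o_{g_j}(\theta_C)\le0.1\varepsilon^3$. For every $\theta\in C\cap K$, Eqs. (6) and (9) give
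$$\sum_{i\le j}o_{g_i}(\theta)\le e^{\varepsilon^3}(j-1)\varepsilon^3+0.1\varepsilon^3+m\varepsilon^8\le(j-0.8)\varepsilon^3.$$
Each summand is then at most $0.01\varepsilon^2$, so (6) gives
$$\sum_{i\le j}w_{g_i}(\theta)\le(1+\varepsilon^2)(j-0.8)\varepsilon^3\le j\varepsilon^3.$$
Thus $C\cap K\subset A_j$.

By the choice of $j$, and since $A_0=K$, the candidates meeting $A_{j-1}$ weigh at least $N/2$. The item $g_j$ is not disputed. Hence the candidates with $C\cap K\subset A_j$ weigh at least $N/4$, and the answer no is a cut. The answer yes is a success if $j=r$. If $j<r$, it leaves weight less than $N/2$. ∎

## B The Query Analysis

*Proof of Theorem 5.1.* Correctness follows from Lemma 4.2. Every iteration produces a cut, a merge or a removal from $L$, and every failed pass of the inner loop in Step 4 is a cut. By (3), the number of cuts between two revelations is bounded. The algorithm is therefore a finite mixture of finite trees.

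Fix $\theta^\star$. The state depends on $\pi$ only through the revealed prefix. Given the history, the remaining items are thus in uniformly random order. We bound four kinds of events.

**Cuts.** The weight $N$ is the conditional expectation of the number of cells of $\pi$ that meet $K$. Revealing an item preserves it in expectation, and queries never increase it. Let $Y$ count the cuts so far, at most one for each choice of representatives. Then $(4/3)^YN$ is a supermartingale. Eq. (3) and Jensen's inequality give $\mathbb EY=O(d\log m)$.

**Successful batches.** There are at most $d$ blocks, so $|R|\ge|L|/(2d)$. At most $1+2d\log m$ batches can succeed.

**Exchanges.** We have
$$\min\{1,\tau_t\}\le\frac{2\tau_t}{1+\tau_t}=2\|\tilde h_t\|^2_{G_t^{-1}}.$$
The values $\|\tilde h\|^2_{G_t^{-1}}$ sum to $d$ over $S_t$. Given $S_t$, the item $h_t$ is uniform among $t$ items. Hence $\mathbb E\min\{1,\tau_t\}\le2d/t$. Lemma 5.2 bounds the expected number of exchanges by $5d(1+\log m)$.

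**Merges.** The forest has $d+X_t$ vertices, so it has fewer than $d+X_t$ edges.

By Lemma 4.3, Steps 1–3 always produce one of these events. In Step 4, more than half the live items are unsafe, and there are two cases.

- At least a quarter of the live items have $\rho_h(\theta^\star)\ge\varepsilon^{-2}$. The first live item in $\pi$ is uniform on $L$, so an exchange occurs with probability at least $1/4$.
- Otherwise, at least a quarter of the live items are unsafe and have $\rho_h(\theta^\star)<\varepsilon^{-2}$. By (5) and Lemma 4.2, auditing any of them fails. The random audit produces a cut with probability at least $1/4$.

The expected number of iterations is at most four times the expected number of events, which is $O(d\log m)$. Initialization costs $d$ queries. Each iteration costs $O(1)$ queries, plus four for each cut in its inner loop. ∎

*Proof of Lemma 5.2.* Let $D_t=\log\det G_t-2\log\operatorname{vol}_\theta(B)$ and $\lambda=\log(1/\varepsilon)$. Then $D_0=0$, and Cauchy–Binet gives $D_t\ge0$.

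For any basis contained in $S_t$, we have $\tilde h=\sum_k\pm p_{h,k}\rho_h\tilde b_k$ and $G_t\succeq\sum_k\tilde b_k\tilde b_k^\top$. With $\rho_h$ computed in that basis, it follows that
$$\|\tilde h\|^2_{G_t^{-1}}\le\rho_h^2.\tag{10}$$

Let $\gamma_s$ be the factor by which processing $h_s$ changes the volume of $B$. The matrix determinant lemma gives
$$D_s-D_{s-1}=\log(1+\tau_s)-2\log\gamma_s.$$

*No exchange.* Here $\gamma_s=1$. The item was removed by a batch test or was found to have $\rho_{h_s}<\varepsilon^{-2}$. In either case, $\rho_{h_s}\le4\varepsilon^{-2}$ on $K$ for some basis contained in $S_{s-1}$. By (10), $\tau_s\le16\varepsilon^{-4}$. The increment is at most $5\lambda\min\{1,\tau_s\}$.

*Exchange.* The checks certify $p_{h_s,k}\ge1/(2d)\ge50\varepsilon$. Write $\rho=\rho_{h_s}\ge\varepsilon^{-2}$. Eq. (1) gives $\gamma_s\ge50\varepsilon\rho\ge50/\varepsilon$. If $\tau_s\le1$, the increment is at most $-2\lambda$. If $\tau_s>1$, Eq. (10) bounds it by
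$$\log(2\rho^2)-2\log(50\varepsilon\rho)\le2\lambda.$$
In both cases it is at most $5\lambda\min\{1,\tau_s\}-2\lambda$. Summing over $s$ proves the lemma. ∎

## C Proofs for Integer Pools

### C.1 A Potential Bound for Sorted Differences

Fix $\Lambda\ge1$ and put
$$k=\left\lceil d\left(1+\frac{2\log(8W^2)}{\log(1+\Lambda^2)}\right)\right\rceil.$$
Set $Q=1$ if $\Lambda=1$, and $Q=\lceil3k^2\Lambda\rceil$ otherwise.

Consider items with $0<g_1(\theta^\star)\le\dots\le g_n(\theta^\star)$. Their *record* consists of these inequalities and, if $Q>1$, the integers $\lfloor Qg_{i-1}(\theta^\star)/g_i(\theta^\star)\rfloor$. Negative items are treated separately after negation.

**Lemma C.1.** *From any sorted list of positive items, one can select at most $k$ items whose record forces the whole list to be positive. The selection depends only on the order.*

*Proof.* Scan the list upward. Suppose $g_1,\dots,g_j$ have been selected, and put $g_0=0$ and $\delta_i=g_i-g_{i-1}$. Skip the next item $h$ if
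$$h-g_j=\sum_{i\le j}c_i\delta_i\quad\text{for some }c\text{ with }\|c\|_2<\Lambda.$$
Otherwise select it. Let $\theta$ be any parameter with the same record as $\theta^\star$ on the selected items.

If $\Lambda=1$, a skipped item equals $\sum_{i\le j}(1+c_i)\delta_i$, with positive coefficients. Hence $h(\theta)>0$.

If $\Lambda>1$, each consecutive ratio lies in $[0,1]$ and changes by at most $1/Q$ between $\theta^\star$ and $\theta$. We show below that $j\le k$. Each ratio $\delta_i/g_j$ therefore changes by at most $2k/Q$, and $h/g_j$ changes by at most $2k^2\Lambda/Q<1$. Since $h(\theta^\star)/g_j(\theta^\star)\ge1$, again $h(\theta)>0$.

It remains to bound the number $n$ of selected items. Let $U$ be the span of the $\delta_i$, with dimension $r$. Initialize $V$ as the sum of $\delta_i\delta_i^\top$ over the $r$ differences that increased the rank. On $U$, its determinant is a Gram determinant of independent integer vectors, so it is at least one.

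Add the remaining differences to $V$ in order. The norm $\|\delta_i\|_{V^{-1}}$ is the least Euclidean norm of a representation of $\delta_i$ by the vectors already in $V$. Later rank-increasing vectors have coefficient zero in every such representation. The selection rule thus gives $\|\delta_i\|_{V^{-1}}\ge\Lambda$. Telescoping the determinant and bounding it by the trace yields
$$(n-r)\log(1+\Lambda^2)\le r\log(4W^2n/r).$$
For $z=n/r$, use $\log z\le(z-1)/4+\log2$ and $\log(1+\Lambda^2)\ge1/2$. This gives $(z-1)\log(1+\Lambda^2)\le2\log(8W^2)$, so $n\le k$. ∎

### C.2 Proof of Theorem 6.1

The $Q$-comparisons have at most $P=(mQ)^{C_0d}$ joint sign patterns, for an absolute constant $C_0$. Call an integer function $\phi$ of the pattern a *measurement* if, given earlier answers, one $Q$-comparison tests each event $\{\phi\le j\}$. Labels, positions in a sorted list and the integers in a record are all measurements.

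Following Fredman [9], take a median $j$ of $\phi$ over the surviving patterns, and test $\phi\le j$ and $\phi\le j-1$. Either $\phi=j$ is confirmed or at most half the patterns survive. Repeat until $\phi$ is known. Any $T$ adaptively chosen measurements then cost at most
$$2T+2\log_2P\tag{11}$$
queries in total.

In each round, sample $40k$ items independently and uniformly from the unlabeled set. Label them and sort each sign class by insertion. Apply Lemma C.1 to each class and measure the records of the selected items. Then label every item whose sign these records force. A round uses $O(k)$ measurements.

Fix $\theta^\star$, and say that a round *fails* if it labels less than half the unlabeled set. Consider any fixed set of at most $2k$ sample positions. If their records force fewer than half the labels, they force all the other sampled labels with probability at most $2^{-38k}$. A union bound over the positions shows that the conditional failure probability is at most
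$$(20e)^{2k}2^{-38k}\le2^{-26k}.$$

Run $R=\lceil(C_0+4)\log_2(mQ)\rceil$ rounds, stopping early if everything is labeled. Since $k\ge d$, the probability that at least $R/2$ rounds fail is at most $2^{R-13kR}\le2^{-dR}<1/P$.

For a fixed random seed, the run depends on $\theta^\star$ only through its sign pattern. Some seed therefore has fewer than $R/2$ failures for every pattern. Because $R/2>\log_2m$, that seed labels every item.

Fixing this seed and applying (11) gives a deterministic tree of depth $O(k\log(mQ))$. The choice $\Lambda=1$ proves part 1. The choice $\Lambda=2W$ gives $k=O(d)$ and $Q=O(d^2W)$, which proves part 2 because $d\le m$. ∎
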